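# Latent Variable Perceptron Learning with Mistake Bounds Independent of the Number of Latent States

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Matsuzaki, Okanohara and Tsujii proved that the latent variable perceptron makes at most $2T^2M^2/\delta^2$ mistakes on linearly separable data, where $T^2$ grows polynomially with the number of latent states. We give a randomized committee algorithm that removes $T^2$ and does not need linear separability. Suppose the data is separated with margin $\delta$ by a linear model plus a latent model of relative size $\nu$, and that these parameters and bounds on the feature norms are known. For fixed label set, Markov order, confidence and $\varepsilon$, the algorithm makes at most $(1+\varepsilon)2M^2/\delta^2+O(\nu^2\log 2\nu)$ mistakes. It uses $\exp(O(\nu^2\log 2\nu))$ Viterbi runs per example, however large $M/\delta$ is. Given enough latent states, both terms of the mistake bound have optimal order. We also show that the original bound, including its constant, is asymptotically exact for the original algorithm.

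## 1 Introduction

Latent states allow a sequence model to express dependencies that its labels alone cannot. Sun et al. [2009] extended the structured perceptron [Collins, 2002] to such models. Their main theorem bounds the number of mistakes by $2T^2M^2/\delta^2$, where $M$ bounds the feature norm and $\delta$ is the margin. With $K$ states per label and Markov order $r$, the factor $T^2$ lies between $K$ and $K^{r+1}$. The method was developed further by Sun et al. [2013] and combined with inexact search by Yu et al. [2013].

However, the theorem assumes that the data is separable *without* latent variables, and it then charges a factor $T^2$ for having them. Sun et al. observe that their synthetic data calls for a relaxed condition, in which only the best correct latent path must win. They prove no bound under that condition.

Neighboring results do not fill this gap. Brutzkus et al. [2018] obtain a width-independent update bound for leaky ReLU networks, again on linearly separable data. Sabato and Tishby [2012] and Bello and Honorio [2018] give generalization bounds for classifiers that maximize over hidden choices. Algorithms for polyhedra with a margin [Klivans and Servedio, 2008; Gottlieb et al., 2018; Patel and Vempala, 2026] treat a single-token case in the PAC model. They can be faster than our method there, but their time bounds are superpolynomial in the dimension or in the inverse margin of the whole classifier.

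In this paper we split the separating model into a linear part and a latent part, and pay for them separately. The linear part costs essentially the ordinary perceptron bound. The latent part adds a term independent of $K$, and only this part enters the running time exponentially. On linearly separable data one could avoid $T^2$ simply by ignoring the latent states. Our result keeps that saving when the states are needed. We also show that a new algorithm is necessary, because the original one can make nearly $2T^2M^2/\delta^2$ mistakes.

## 2 Problem Definition and Background

A sentence $x$ of length $m$ is to be labeled by $y\in Y^m$, where $|Y|\ge2$. Each label owns $K$ latent states, and $\mathrm{Proj}(h)$ is the label sequence of the latent path $h$.

Each sentence comes with a finite list of *parts* $(I,\phi)$. Here $I$ is an interval of at most $r+1$ positions, and $\phi\ne0$ is a nonnegative context vector, for example a vector of indicators. A weight vector has one *row* for each tuple of at most $r+1$ labels, or of at most $r+1$ latent states. The feature maps are defined by

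$$U\cdot f(y,x)=\sum_{(I,\phi)}U_{y_I}\cdot\phi,\qquad V\cdot f(h,x)=\sum_{(I,\phi)}V_{h_I}\cdot\phi .$$

This covers the state, edge and second-order templates of Sun et al. All norms are Euclidean. We assume that every training sentence satisfies

$$\|f(y,x)\|\le M\ \text{ for all } y,\qquad \sum_{(I,\phi)}\|\phi\|\le L .$$

By nonnegativity, $\|f(y,x)-f(z,x)\|^2\le2M^2$.

The latent perceptron starts from a small vector $\Theta^1$ and predicts $\mathrm{Proj}(h)$ for the best path $h$. On a mistake it adds $f(h^*,x)-f(h,x)$, where $h^*$ is the best path with the gold labels. The bound of Sun et al. assumes a unit vector $U$ with $U\cdot(f(y_i^*,x_i)-f(z,x_i))\ge\delta$ for all $i$ and all $z\ne y_i^*$. In our notation their factor is $T^2=\sum_qK^{|q|}\|U_q\|^2$, summed over label tuples $q$.

Their "latent separability" requires every correct path to beat every incorrect path. Averaging uniformly over the paths of each label sequence shows that this also implies linear separability.

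## 3 Branching Latent Perceptron

Given label weights $U$ and latent weights $V$, we define the score and the margin of $y$ as

$$F(y|x,U,V)=U\cdot f(y,x)+\max_{\mathrm{Proj}(h)=y}V\cdot f(h,x),$$

$$\mu(y|x,U,V)=F(y|x,U,V)-\max_{z\ne y}F(z|x,U,V).$$

This is an ordinary latent model, with each row of $U$ added to all latent rows that project to it. A margin can be computed by two Viterbi runs. One is constrained to $y$, and the other carries an extra bit recording whether the path has left $y$.

### 3.1 Learning Model Parameters

The algorithm is given $M$, $L$, and parameters $\delta>0$, $\nu\ge1$, $D\ge0$ explained in Section 3.2. It is also given $0<\varepsilon\le1/100$ and $0<p\le1/2$. Set

$$B=\frac{(\sqrt2M+D)^2}{\delta^2},\quad \beta=\frac{\sqrt2M}{\sqrt2M+D},\quad \tau=\frac{\varepsilon}{L},\quad G=\Big\lceil\frac{\nu^2}{\varepsilon^2}\Big\rceil,\quad b=\Big\lceil\frac{\varepsilon B}{G}\Big\rceil,$$

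$$K'=(r+1)G+1,\qquad s=\lceil G\ln(G/p)\rceil,\qquad J=4s(|Y|K')^{r+1}.$$

The algorithm keeps a committee. Each *member* has label weights $W$, latent weights $A$ on $\min(K,K')$ states per label, and a voting weight $w$. Its loss on $y$ is

$$\ell(y)=\min\{2,\max\{0,1-\mu(y|x,W,A)\}\}.$$

Consecutive groups of $b$ mistakes are called *blocks*.

> **Initialization:** one member, of generation 0, with $W=0$, $A=0$, $w=1$.
>
> **For each example $(x,y^*)$:**
>
> 1. Each member proposes its highest-scoring label sequence. Predict a proposal $\hat y$ maximizing $Z(y)=\sum_{\text{members}}w\,e^{-\ell(y)^2/2}$.
> 2. If $\hat y\ne y^*$, each member finds its best rival $z\ne y^*$ and, with $\ell=\ell(y^*)$, sets
> $$w\leftarrow w\,e^{-\ell^2/2},\qquad W\leftarrow W+\frac{\beta\ell}{2M^2}\big(f(y^*,x)-f(z,x)\big).$$
> 3. If this mistake completes a block, draw $s$ independent vectors $\psi$ as follows. Each part $(I,\phi)$ of each example in the block yields $\phi/\|\phi\|$ with probability $\|\phi\|/(bL)$. The remaining probability yields $0$.
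>
>    Every existing member of generation less than $G$ then creates one child for each drawn $\psi$, each row $q$ and each sign. The child belongs to the next generation and has voting weight $\varepsilon w/J$. It copies $A$ with the change $A_q\leftarrow A_q\pm\tau\psi$, and takes the value that $W$ had at the *start* of the block. Parents stay in the committee.

*Figure 1: The branching latent perceptron.*

There are at most $2(|Y|K')^{r+1}$ rows, so a member has at most $J$ children per block.

Several ingredients are classical. The update of $W$ is a passive-aggressive step [Crammer et al., 2006], tuned as in Cesa-Bianchi et al. [1996]. The vote adapts Vovk's [1990] aggregation for the square loss. Voting over copies of a learner that guess missing information goes back to Auer and Long [1999] and Ben-David et al. [2009], and Daniely et al. [2025] use a related vote for neural networks. Building covers from perceptron updates follows Zhang [2002].

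What we add is the way these are combined. Only the latent part is guessed, the guesses come from a small sample, and a correction rolls $W$ back. This makes the bound on the committee size independent of $M/\delta$.

### 3.2 Convergence Analysis

**Definition 1.** A training sequence $(x_i,y_i^*)$ is *$(\delta,\nu,D)$-separable* if there are $U$ and $V$ with

$$\|U\|\le1,\qquad L\|V\|\le\nu\delta,\qquad \sum_i\max\{0,\delta-\mu(y_i^*|x_i,U,V)\}^2\le D^2 .$$

Linear separability is the case $V=0$, $D=0$. Relaxed separability with margin $\delta$ by an arbitrary unit latent vector is the case $U=0$, $D=0$, $\nu=\max\{1,L/\delta\}$.

A constant $\nu$ already goes beyond linear models. For example, encode two bits by four literal indicators, so that $L=\sqrt2$. Give each of the four assignments a latent state with weight $\delta$ on its two literals. This separates XOR with $\nu=4$.

**Theorem 1.** *Fix any $(\delta,\nu,D)$-separable training sequence. With probability at least $1-p$, the algorithm in Figure 1 satisfies*

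$$\text{number of mistakes}\ \le\ (1+32\varepsilon)\frac{(\sqrt2M+D)^2}{\delta^2}+4G\ln J, \tag{1}$$

*and its committee never has more than $J^{2G}$ members.*

The proof is given in the Appendix.

For fixed $|Y|,r,\varepsilon,p$, the second term of (1) is $O(\nu^2\log2\nu)$. A committee of size $N$ needs $O(N^2)$ Viterbi runs per example, which is $\exp(O(\nu^2\log2\nu))$. Given $\nu$, neither quantity depends on $K$, on $M/\delta$, on the number of features or on the sentence length.

Under the hypothesis of Sun et al., take $\nu=1$ and $D=0$. Then (1) replaces $T^2$ by $1+32\varepsilon$, at the price of an additive constant. For $D>0$, it gives a counterpart of their inseparable bound with slack measured against the relaxed margin. When $D=0$, cycling through a finite training set reaches zero training error with probability at least $1-p$, since the committee changes only on mistakes.

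**Corollary 1.** *Suppose each sentence has at most $\Pi$ parts. In step 3, use all normalized contexts of the block instead of a sample, and define $J$ with $s=\max\{G,b\Pi\}$. The resulting deterministic algorithm satisfies both conclusions of Theorem 1 on every $(\delta,\nu,D)$-separable sequence.*

For a latent model of unit norm, $\nu=L/\delta$ grows with the sentence length. This dependence disappears if the margin scales with the Hamming distance and a small fraction of token errors is tolerated.

**Corollary 2.** *Suppose every sentence of length $m$ has $\sum\|\phi\|\le L_0m$, and some $V$ with $\|V\|\le1$ satisfies*

$$F(y_i^*|x_i,0,V)-F(z|x_i,0,V)\ge\gamma\,\mathrm{Ham}(y_i^*,z)\quad\text{for all } i,z,$$

*where $\gamma>0$. Fix $|Y|,r,p$, let $0<\rho<1/3$, and put $\nu=\max\{1,L_0/(\gamma\rho)\}$. A variant of the algorithm, given these parameters, has the following guarantee with probability at least $1-p$. It mislabels more than a $3\rho$ fraction of the tokens in only $O(\nu^2\log2\nu)$ sentences, and its time per sentence is $\exp(O(\nu^2\log2\nu))$ times a polynomial in the input size.*

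## 4 Lower Bounds on Synthetic Data

We first show that no sharper analysis of the original algorithm can remove $T^2$.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are a constant $M$ and arbitrarily small $\delta>0$ with the following property. For all $K,r$ with $K^{r+1}\ge3$, there is a two-label training sequence with indicator features and feature norms at most $M$, linearly separable with margin $\delta$ and $T^2=K^{r+1}$, on which the latent perceptron satisfies*

$$\text{number of mistakes}\ \ge\ (1-\varepsilon)\,2(T^2-2)M^2/\delta^2 .$$

*This holds for every tie-breaking rule and every initialization with $\|\Theta^1\|\le1/M$, provided that the first example is misclassified.*

Some proviso is necessary, since $\Theta^1$ might already be a separator. If the coordinates of $\Theta^1$ are i.i.d. and continuous, symmetry shows that the first example is misclassified with probability at least $1/2$. Note that $M$ and $\delta$ do not depend on $K$.

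Next we show that both terms in (1) are needed by every algorithm.

**Theorem 3.** *Let $M=L=1$, $0<\delta\le1$, $\nu\ge14$ and $K\ge\nu/7$. Let $\kappa$ be the largest power of two not exceeding $\nu/7$. There is a list of*

$$\lfloor2M^2/\delta^2\rfloor+\kappa^2\log_2\kappa$$

*one-token sentences, with nonnegative real contexts, on which every binary labeling is $(\delta,\nu,0)$-separable. Hence every deterministic learner can be forced to err on all of them, and every randomized learner on half of them in expectation.*

In this range the optimal mistake bound is therefore $\Theta(M^2/\delta^2+\nu^2\log\nu)$. Moreover, for fixed $\nu$ and $\Pi$, the additive term in Corollary 1 grows only logarithmically in $M/\delta$. So its leading constant is optimal among deterministic learners, up to the factor $1+32\varepsilon$.

## 5 Conclusions

We showed that the factor $T^2$ is a real worst-case cost of the latent perceptron. A committee algorithm avoids it, even on data that needs latent variables.

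The committee requires its parameters in advance, and its constants are large. We make no empirical claim for it. Its running time is exponential in $\nu^2\log 2\nu$, and a polynomial dependence on $\nu$ is unlikely. A DNF formula is a latent model with one state per term and polynomial $\nu$, and DNF formulas cannot be learned in polynomial time under the random $k$-SAT assumption of Daniely and Shalev-Shwartz [2016]. The best possible dependence on $\nu$ remains open.

## Appendix: Proofs

### A.1 Proof of Theorem 1

Fix $U,V$ as in Definition 1, so that $\|V/\delta\|^2\le G\tau^2$. Write $g_A(x,y)=\max_{\mathrm{Proj}(h)=y}A\cdot f(h,x)$.

**Lemma 1.** *There is a vector $A^*$ on $\min(K,K')$ states per label with $\|A^*\|^2\le G\tau^2$ and $|g_{A^*}(x,y)-g_{V/\delta}(x,y)|\le\varepsilon$ for all training sentences $x$ and all $y$.*

*Proof.* Set to zero each row of $V/\delta$ of norm at most $\tau$. Every path score changes by at most $\tau L=\varepsilon$. At most $G$ nonzero rows remain, and their indices mention at most $K'-1$ states.

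If $K\le K'$ we are done. Otherwise keep $K'$ states for each label, including all mentioned ones. Each label then keeps at least one unmentioned state. Replacing a discarded state in a path by such a state leaves the score unchanged, because all rows involving either state are zero. So discarding states changes no maximum. Finally, rename the kept states. ∎

**Lemma 2.** *On a mistake, step 2 multiplies the total voting weight by at most $e^{-1/2}$.*

*Proof.* The new total is $Z(y^*)$. If no member proposed $y^*$, every member has $\mu(y^*)\le0$ and hence $\ell(y^*)\ge1$, which suffices.

Otherwise $Z(y^*)\le Z(\hat y)$. Every member has $\mu(y^*)+\mu(\hat y)\le0$. Let $t$ be its value $\mu(y^*)$ clipped to $[-1,1]$. Then $\ell(y^*)=1-t$ and $\ell(\hat y)\ge1+t$, so

$$e^{-\ell(y^*)^2/2}+e^{-\ell(\hat y)^2/2}\le2e^{-1/2}e^{-t^2/2}\cosh t\le2e^{-1/2}.$$

Multiply by $w$ and sum over members. ∎

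**Tracking one member.** We follow a line of descent from the initial member. For its current $A$, define

$$\mathrm{err}(\psi)=\max_q|(A^*-A)_q\cdot\psi| .$$

Call a completed block *bad* if $\Pr[\mathrm{err}(\psi)>\tau]>1/G$ under its sampling distribution, and *good* otherwise. After a good block we keep following the same member.

After a bad block, suppose the sample contains a $\psi$ with $\mathrm{err}(\psi)>\tau$. We move to the child that adds $\pm\tau\psi$ to the offending row $q$, with the sign of $(A^*-A)_q\cdot\psi$. This lowers $\|A^*-A\|^2$ by more than $2\tau^2-\tau^2=\tau^2$.

A bad block requires $\|A^*-A\|^2>\tau^2$, and this quantity is initially at most $G\tau^2$. So there are at most $G-1$ bad blocks up to and including the first unsuccessful sample. In particular, the tracked member is always allowed to have children.

Conditionally on the past and on the contents of a bad block, its sample is unsuccessful with probability at most $(1-1/G)^s\le p/G$. Thus all these samples succeed with probability at least $1-p$. We assume this from now on.

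Consider the run up to any time, and let $k$ be the number of mistakes so far. Call a mistake round *retained* if it lies in a completed good block. At most $Gb$ mistake rounds are not retained. Because of the rollback, the tracked vector $W$ passes through the retained rounds as one uninterrupted sequence of updates starting from $0$.

**Lemma 3.** *Let $\lambda^2$ be the sum of the tracked member's squared losses over the retained rounds. Then $\lambda\le\sqrt B+10\varepsilon\sqrt k$.*

*Proof.* For a retained round $t$, let $u_t=\max_h|(A^*-A)\cdot f(h,x_t)|$. By Cauchy–Schwarz,

$$u_t^2\le\Big(\sum\|\phi\|\,\mathrm{err}(\phi/\|\phi\|)\Big)^2\le L\sum\|\phi\|\,\mathrm{err}(\phi/\|\phi\|)^2,$$

where the sums run over the parts of $x_t$. We always have $\mathrm{err}(\psi)^2\le G\tau^2$. So a good block has $\mathbb E\,\mathrm{err}(\psi)^2\le2\tau^2$, and its rounds satisfy $\sum u_t^2\le bL^2\cdot2\tau^2=2b\varepsilon^2$.

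Put $e_t=2u_t+2\varepsilon$. As a vector indexed by the retained rounds,

$$\|e\|\le(2\sqrt2+2)\varepsilon\sqrt k\le5\varepsilon\sqrt k .$$

Let $z_t$ be the member's rival, $\ell_t$ its loss, and $\Delta_t=f(y_t^*,x_t)-f(z_t,x_t)$. Let $\xi_t=\max\{0,1-\mu(y_t^*|x_t,U,V)/\delta\}$, so that $\|\xi\|\le D/\delta$. When $\ell_t>0$,

$$(U/\delta)\cdot\Delta_t+g_{V/\delta}(x_t,y_t^*)-g_{V/\delta}(x_t,z_t)\ge1-\xi_t,$$

$$W\cdot\Delta_t+g_A(x_t,y_t^*)-g_A(x_t,z_t)\le1-\ell_t .$$

By Lemma 1, $g_A$ and $g_{V/\delta}$ differ by at most $u_t+\varepsilon$ on $x_t$. Subtracting gives

$$(U/\delta-W)\cdot\Delta_t\ge\ell_t-\xi_t-e_t .$$

Since $\|\Delta_t\|^2\le2M^2$, the update lowers $\|U/\delta-W\|^2$ by at least

$$\frac{\beta}{2M^2}\Big[(2-\beta)\ell_t^2-2\ell_t(\xi_t+e_t)\Big].$$

This also holds when $\ell_t=0$.

Write $a=\sqrt2M/\delta$ and $a'=D/\delta$, so that $\beta=a/(a+a')$ and $\sqrt B=a+a'$. The total decrease over the retained rounds is at most $1/\delta^2$. By Cauchy–Schwarz,

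$$(2-\beta)\lambda^2-2\lambda(a'+\|e\|)\le a(a+a').$$

If $\lambda\le a+a'$ we are done. Otherwise, dividing by $\lambda$ gives

$$(2-\beta)\lambda\le a+2a'+2\|e\|=(2-\beta)(a+a')+2\|e\| .$$

As $2-\beta\ge1$, we obtain $\lambda\le\sqrt B+2\|e\|$. ∎

**Counting mistakes.** Each branching step multiplies the total voting weight by at most $1+\varepsilon$. By Lemma 2, the total is therefore at most $e^{-k/2+\varepsilon k}$. Losses are at most 2, so the tracked member has weight at least $(\varepsilon/J)^Ge^{-(\lambda^2+4Gb)/2}$. Comparing the two gives

$$(1-2\varepsilon)k\le\lambda^2+4Gb+2G\ln(J/\varepsilon). \tag{2}$$

By Lemma 3 and $\varepsilon\le1/100$,

$$\lambda^2\le B+10\varepsilon(B+k)+100\varepsilon^2k\le(1+10\varepsilon)B+11\varepsilon k .$$

Also $4Gb\le4\varepsilon B+4G$. Since $J\ge G\ge\varepsilon^{-2}\ge10^4$, we have $4+2\ln(J/\varepsilon)\le3.44\ln J$. Hence

$$(1-13\varepsilon)k\le(1+14\varepsilon)B+3.44\,G\ln J. \tag{3}$$

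Dividing by $1-13\varepsilon\ge0.87$ yields (1).

**Counting members.** The number of completed blocks satisfies

$$S\le k/b\le2G^{3/2}+4G\ln J\le J-1,$$

where we used $1/\varepsilon\le\sqrt G$ and $J\ge8G^2$. A member is determined by at most $G$ choices of a block and a child. So there are at most $(1+SJ)^G\le J^{2G}$ members. ∎

### A.2 Proofs of the Corollaries

*Proof of Corollary 1.* A bad block contains a normalized context with $\mathrm{err}(\psi)>\tau$, so the required child always exists. The rest of the proof uses only that a member has at most $J$ children per block and that $J\ge8G^2$. Both remain true. ∎

*Proof of Corollary 2.* Divide the contexts of each sentence by its length $m$. Take $M=L=L_0$, $\delta=\gamma\rho$, $D=0$ and $\varepsilon=1/100$, so that $B\le2\nu^2$. Make three changes to the algorithm:

- The rivals of $y^*$, in step 2 and in the definition of $\mu$, are the sequences at Hamming distance more than $\rho m$ from $y^*$. The best rival is found by Viterbi decoding with a distance counter.
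- A round counts as a mistake only if $\mathrm{Ham}(\hat y,y^*)>3\rho m$.
- The prediction is a proposal maximizing the weight of the members whose proposals lie within distance $2\rho m$ of it.

The comparator $(0,V)$ has margin $\delta$ over the new rivals. Lemma 1, the tracking argument and Lemma 3 are therefore unchanged.

It remains to replace Lemma 2. Suppose more than half of the weight proposes sequences within $\rho m$ of $y^*$. Each such proposal has more than half of the weight within $2\rho m$ of it, and hence so does $\hat y$. The two majorities share a member, so $\mathrm{Ham}(\hat y,y^*)\le3\rho m$.

On a mistake, then, at least half of the weight proposes a rival and has $\ell(y^*)\ge1$. The total weight is multiplied by at most $(1+e^{-1/2})/2<e^{-1/5}$. So (3) holds with $2/5-13\varepsilon=0.27$ in place of $1-13\varepsilon$. This gives $k=O(\nu^2\log2\nu)$ and at most $(1+kJ)^G=\exp(O(\nu^2\log 2\nu))$ members. ∎

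### A.3 Proof of Theorem 2

**Setup.** Every sentence has length $r+1$ and a single part, which covers the whole sentence. Its context is the indicator vector of a set of attributes. Each latent path thus corresponds to one row of $\Theta$, which we call a *prototype*. Each label sequence owns $T^2=K^{r+1}$ prototypes.

Only two label sequences, called $+$ and $-$, occur as gold labels. A mistake *promotes* the best gold prototype by adding the context, and *demotes* the overall best prototype by subtracting it.

Fix an integer $R\ge\max\{6,3/\varepsilon\}$, and put $\sigma=4R+3$ and $q=T^2-2$. A *channel* is a group of $\Lambda$ attributes, and distinct channels are disjoint. Each example is a union of channels together with a common bias attribute. In Stages 1 and 2 it also contains one of two tag attributes, according to its gold label.

The *value* of a prototype on a channel is its number of promotions minus demotions on examples containing that channel. Its *nominal score* is the sum of its values over the channels of the example. An *unused* prototype, meaning one never updated, has nominal score 0.

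In Stages 1 and 2 each prototype will be updated at most $C$ times, where $C$ depends only on $R$. In Stage 3 its promotions and demotions alternate. So the bias, the tags and $\Theta^1$ together move any score by at most $2C+2$ from $\Lambda$ times the nominal score. Take $\Lambda=4C+5$. By induction along the run, every strict comparison of nominal scores is then a true comparison. After the first example, the only relevant ties are among unused prototypes of one label, and it does not matter how they are resolved.

**Stage 1: starting a chain.** Take a set $Z_1$ of $\sigma$ channels, a set $E$ of $4\sigma$ channels, and two further channels $c_+$ and $c_-$. Let $X=Z_1\cup E\cup\{c_-\}$ have label $+$, and let $X'=E\cup\{c_+\}$ have label $-$. Present $X,X',X,X',X$.

The first example is a mistake by assumption. It promotes a $+$ prototype $P_1$ and demotes a prototype $P_*$ of another label, which is never updated again. The second example promotes an unused $-$ prototype $P_0$. The nominal scores on the last four examples are as follows.

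| Example | Gold | $P_1$ | $P_0$ |
|---|---|---|---|
| $X'$ | $-$ | $4\sigma$ | $0$ |
| $X$ | $+$ | $\sigma+1$ | $4\sigma$ |
| $X'$ | $-$ | $4\sigma-1$ | $1$ |
| $X$ | $+$ | $2\sigma+2$ | $3\sigma-1$ |

The prototype $P_*$ scores below 0, and all others score 0. So all four examples are mistakes that update $P_0$ and $P_1$. The final values on $(Z_1,c_+,c_-)$ are $(3,-2,3)$ for $P_1$, $(-2,2,-2)$ for $P_0$, and $(-1,0,-1)$ for $P_*$.

**Stage 2: recruiting prototypes.** Put $R_1=1$ and $R_j=R$ for $j\ge2$. We perform steps $j=1,\dots,2q$. Before step $j$, the following will hold:

1. The used prototypes are $P_*,P_0,\dots,P_j$, where $P_i$ has label $+$ for odd $i$ and $-$ for even $i$.
2. On each of the $\sigma$ channels of $Z_j$, the prototype $P_j$ has value $2R_j+1$ and all others have value at most 0.
3. Each used prototype with label $y\in\{+,-\}$ has value at most $-1$ on $c_y$.

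Stage 1 establishes this for $j=1$. Throughout, all values on $c_\pm$ will lie in $[-4,4]$.

Let $y$ be the label opposite to that of $P_j$. Present $Z_j\cup\{c_y\}$ with label $y$. Then $P_j$ scores at least $3\sigma-4$, all other prototypes score at most 4, and the used prototypes of label $y$ score below 0. So $P_j$ is demoted and an unused prototype $P_{j+1}$ of label $y$ is promoted. One is available, since the construction uses at most $q+2=T^2$ prototypes of each label.

Next present $Z_j$ with label $y$ another $R_j-1$ times. These are mistakes, and they bring the values of $(P_j,P_{j+1})$ on $Z_j$ to $(R_j+1,R_j)$.

Now consider presenting $Z_j$ with label $y$, followed by $Z_j$ with the opposite label. Both examples are mistakes that update this pair, and together they restore its values on $Z_j$. The comparisons involved have gaps of at least $\sigma>2(2R+1)$. We may therefore attach to either example one extra channel on which all values lie in $[-2R-1,2R+1]$, without changing the prototypes chosen. The net effect is to transfer one unit on that channel between the two prototypes, in whichever direction we choose.

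Using such transfers, move two units on $c_y$ from $P_{j+1}$ to $P_j$. Then take a fresh set $Z_{j+1}$ of $\sigma$ channels, and move $2R+1$ units on each of them from $P_j$ to $P_{j+1}$. Conditions 1–3 now hold for $j+1$.

In this step the value of $P_{j+1}$ on $c_y$ goes through $0,1,0,-1$. That of $P_j$ goes through $0,-1,0,1$, or through $3,2,3,4$ when $j=1$. Neither changes later, which confirms the range $[-4,4]$. Each step has at most $R+4+2(2R+1)\sigma$ examples, and each prototype takes part in at most two steps. This gives the constant $C$.

**Stage 3: making each pair learn the same facts.** Let $n$ be even. Take fresh disjoint sets $S_1,\dots,S_n$ of $(R-1)\sigma$ channels each. Give $S_i$ label $+$ for odd $i$ and $-$ for even $i$. For each $j=2,4,\dots,2q$ in turn, present $Z_j\cup S_i$ with the label of $S_i$, for $i=1,\dots,n$.

When $Z_j\cup S_i$ arrives, $P_j$ and $P_{j+1}$ both have value 0 on $S_i$. By alternation, the one with the wrong label scores $(R+1)\sigma$ and the one with the gold label scores $R\sigma$. Every other prototype has value at most 0 on $Z_j$ and at most 1 on $S_i$, so it scores at most $(R-1)\sigma$. Each example is therefore a mistake that updates this pair. The stage produces $qn$ mistakes.

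**The margin.** Stage 3 examples have $M^2=\Lambda R\sigma+1$ attributes. Earlier examples have at most $\Lambda(5\sigma+1)+2\le M^2$. Define label weights as follows, with all unlisted weights zero:

- The bias has weight $1/2$ for both $+$ and $-$.
- Each tag has weight $1/2$ for its own label and $-1/2$ for the opposite label.
- Each attribute of $S_i$ has weight $1/(2\Lambda(R-1)\sigma)$ for the label of $S_i$, and the negative of this for the opposite label.

On every example the gold label scores 1 and every other label sequence scores 0. After normalization, the margin $\delta$ satisfies

$$\frac1{\delta^2}=\frac32+\frac{n}{2\Lambda(R-1)\sigma}.$$

For $n\ge3M^2(R-1)$ it follows that

$$\frac{2M^2}{\delta^2}\le3M^2+n\,\frac{R+1}{R-1}\le n\,\frac{R+2}{R-1}.$$

Hence $qn\ge(1-3/R)\,2(T^2-2)M^2/\delta^2$. Here $M$ depends only on $R$, while $\delta$ depends only on $R$ and $n$ and tends to 0 as $n$ grows. ∎

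### A.4 Proof of Theorem 3

The first $\lfloor2/\delta^2\rfloor$ contexts are distinct standard basis vectors, as in the usual perceptron lower bound (see, e.g., Beygelzimer et al. [2019]). For any labeling, put weight $\delta/2$ on the gold label and $-\delta/2$ on the other label. This gives margin $\delta$ with $\|U\|\le1$.

The remaining contexts use new basis vectors $e_1,\dots,e_{\kappa^2}$, $a_0,\dots,a_{\kappa-1}$ and $c$. For each $i$ and each bit position $j\le\log_2\kappa$, let

$$\phi_{ij}=\frac12\Big(e_i+c+\kappa^{-1/2}\sum_{k:\ \text{bit } j \text{ of } k \text{ is } 1}a_k\Big).$$

These vectors have norm at most 1. Given any labeling, let $k(i)$ be the integer whose $j$-th bit is 1 exactly when $\phi_{ij}$ has label $+$. Give state $k$ of label $+$ the row

$$V_k=\delta\Big(4\sqrt\kappa\,a_k+4\sum_{i:\,k(i)=k}e_i\Big).$$

Give one state of label $-$ the row $6\delta c$, and set all other rows to zero.

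On $\phi_{ij}$, label $-$ scores $3\delta$. Label $+$ scores $4\delta$ if bit $j$ of $k(i)$ is 1, and $2\delta$ otherwise. So the margin is $\delta$, and

$$\|V\|^2/\delta^2=32\kappa^2+36\le49\kappa^2\le\nu^2 .$$

The two groups of examples use disjoint coordinates, so $(U,V)$ separates both. Choosing each label opposite to the prediction gives the deterministic claim. Choosing labels uniformly at random gives the randomized claim. ∎
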